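# Risk bounds for finite mixtures from an arbitrary base class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density is to be estimated by a mixture of $k$ members of a base class. For densities bounded above and below, Rakhlin, Panchenko and Mukherjee proved an excess Kullback–Leibler risk of order $1/k+1/\sqrt n$. We show that a greedy procedure reaches the entropy rate $\delta_n^2$ of the unrestricted maximum likelihood estimator with $n\delta_n^2$ components, up to logarithmic factors. For a loss of Hellinger type, this needs no uniform bound or moment condition on the densities or their ratios, and the model may be misspecified. The Kullback–Leibler bound follows under a weak tail condition, at a logarithmic cost. If the mixtures contain the target and have Hellinger bracketing entropy $O(\epsilon^{-p})$, $p<2$, the squared Hellinger risk is $O((\log k/k)^{2/p}+n^{-2/(2+p)})$. The power of $k$ is optimal for every parametric base class whose mixtures have metric entropy of this order.

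**Mathematics Subject Classification.** 62G05, 62G07, 62G20.

**Keywords and phrases.** Finite mixtures, greedy likelihood maximization, metric entropy, center of gravity.

## 1. Introduction

Let $x_1,\dots,x_n$, $n\ge2$, be independent observations from a law $P$ with density $f$ relative to a $\sigma$-finite measure. Given a class $\mathcal H$ of densities, write $\mathcal C$ for all its mixtures and $\mathcal C_k$ for those with at most $k$ components. We ask how large $k$ must be for an estimator in $\mathcal C_k$ to compete with all of $\mathcal C$, and how its components can be found one at a time.

We write $Py=\int y\,dP$ and
$$D(f\|g)=P\log\frac fg,\qquad D(f\|\mathcal C)=\inf_{g\in\mathcal C}D(f\|g),\qquad d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$
Covering numbers, with centers in the class, are denoted by $\mathcal D$, and bracketing numbers by $\mathcal D_{[\,]}$. The empirical $L_2$ distance is $d_n$.

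Li and Barron [14, 15] studied the maximum likelihood estimator (MLE) over $\mathcal C_k$, and a greedy version that mixes the current fit with one new component at each step. For Lipschitz parametric classes with bounded density ratios, they obtained an excess risk of order $1/k+k\log n/n$. The following result removed $k$ from the second term.

**Theorem 1.1** (Rakhlin, Panchenko and Mukherjee [22]). *Suppose that $f$ and all members of $\mathcal H$ take values in $[a,b]$, where $a>0$. Then either estimator $\hat g$ of Li and Barron satisfies*
$$\mathbb E D(f\|\hat g)-D(f\|\mathcal C)\le\frac{c_1}{k}+\frac{c_2}{\sqrt n}\,\mathbb E\int_0^b\log^{1/2}\mathcal D(\mathcal H,\epsilon,d_n)\,d\epsilon ,$$
*with $c_1,c_2$ depending on $a,b$.*

The constants grow polynomially in $b$ and $1/a$. The theorem therefore says nothing about components that vanish, or about Gaussians on the line. Moreover, the term $c_1/k$ asks for $\delta^{-2}$ components to reach accuracy $\delta^2$, however simple the class is. We remove both restrictions together.

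## 2. Main results

Apart from the usual measurability conventions for suprema and selections, we assume only that
$$D(f\|\mathcal C)<\infty,\qquad F(x):=\sup_{\phi\in\mathcal H}\phi(x)<\infty\quad P\text{-a.s.}$$
The second condition says that the likelihood of the sample is bounded. Let $R\in[1,\infty]$ be the least constant such that $\phi\le R\phi'$ for all $\phi,\phi'\in\mathcal H$. **The value $R=\infty$ is allowed.** Put
$$\kappa(N)=1+\log\min(R,N).$$
The letter $C$ denotes absolute constants. The letter $c$ denotes constants that may depend on the parameters of a statement, but not on $k$ or $n$.

Let $f^*$ be the projection of $f$ on $\mathcal C$ given by Lemma A.1. Define
$$\ell(v)=\frac{1-v}{1+v},\qquad \ell_g=\ell(g/f^*),\qquad \eta(g)=P\ell_g .$$
The loss $\eta$ is a bounded substitute for the excess divergence. If $f\in\mathcal C$, then $f^*=f$ and $\eta(g)=\frac12\int (f-g)^2/(f+g)$, so that $\frac12d_H^2(f,g)\le\eta(g)\le d_H^2(f,g)$.

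Let $\mathcal T=\{0\}\cup\{\ell_g:g\in\mathcal C\}$, and let $\xi_i$ be independent random signs. Call $\delta$ *admissible for $N$* if
$$\max\{\log 2N,\ \log\mathcal D(\mathcal T,\delta,L_2(P))\}\le N\delta^2 \tag{1}$$
and
$$\mathbb E\sup_{y\in\mathcal T-\mathcal T,\ Py^2\le r^2}\Big|\sum_{i=1}^N\xi_iy(x_i)\Big|\le N\delta r\qquad\text{for all }r\ge\delta. \tag{2}$$
These conditions are of the kind that gives the rate $\delta^2$ for the MLE over all of $\mathcal C$. They remain true when $\delta$ is increased.

**The procedure.** Start with any $g\in\mathcal H$. Let $J=\lceil\log_2n\rceil$ and $N_j=\min(2^j,n)$. Stage $j=1,\dots,J$ uses the first $N=N_j$ observations and the log-likelihood $L(g)=\sum_{i\le N}\log g(x_i)$.

1. *Repair.* Let $B=\{i\le N:g(x_i)<F(x_i)/N^2\}$. If $B\neq\emptyset$, choose $\psi_i\in\mathcal H$ with $\psi_i(x_i)\ge F(x_i)/2$ for $i\in B$, and replace $g$ by
$$\Big(1-\frac1N\Big)g+\frac1{N|B|}\sum_{i\in B}\psi_i .$$

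2. *Round.* Begin a list containing only $g$. Let $u$ be the center of gravity of
$$Q=\Big\{y\in[0,\infty)^N:\ \sum_{i\le N}y_iv(x_i)\le1\text{ for every }v\text{ in the list}\Big\}.$$
If some $\phi\in\mathcal H$ has $\sum_iu_i\phi(x_i)>1$, append one such $\phi$, recompute $u$, and continue. When there is none, replace $g$ by a maximizer of $L$ over the mixtures of the list.

3. *Test.* If the round appended $q$ components and increased $L(g)$ by more than $q/4$, perform another round. Otherwise end the stage.

Let $\hat f_k$ be the output of the last stage completed with at most $k$ components selected in total, counting the initial one. If there is no such stage, let it be the initial density. Thus $\hat f_k\in\mathcal C_k$. The procedure uses no knowledge of $f^*$, $R$ or the entropy.

**Theorem 2.1.** *Let $\delta_1\ge\dots\ge\delta_J$, with $\delta_i$ admissible for $N_i$. Suppose that, for some $j\le J$,*
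$$k\ge C\sum_{i\le j}\kappa(N_i)\,\big(N_i\delta_i^2+\log N_j\big). \tag{3}$$

*(i) Without further assumptions, $\mathbb E\,\eta(\hat f_k)\le C\delta_j^2$.*

*(ii) If $R<\infty$, then*
$$\mathbb ED(f\|\hat f_k)-D(f\|\mathcal C)\le C(1+\log R)\,\delta_j^2 .$$

*(iii) If $g_0\in\mathcal C$ satisfies $P(f^*/g_0)^s\le M$ for some $0<s\le1\le M$, then*
$$\mathbb ED\big(f\,\|\,(1-\tfrac1n)\hat f_k+\tfrac1ng_0\big)-D(f\|\mathcal C)\le Cs^{-1}\log(Mn)\,\delta_j^2 .$$

*(iv) If $j=J$, these bounds hold for every estimator in $\mathcal C$ whose likelihood on the whole sample is at least that of $\hat f_k$. This includes the MLE over $\mathcal C_k$. If $j<J$ and $R<\infty$, they hold for such estimators with an extra factor $1+\log R$.*

**Corollary 2.2.** *(a) Let $f\in\mathcal C$, and suppose that $\log\mathcal D_{[\,]}(\mathcal C,\epsilon,d_H)\le A\epsilon^{-p}$ for $0<\epsilon<1$, where $0<p<2$. Then*
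$$\mathbb E\,d_H^2(f,\hat f_k)\le c\Big[\big(\kappa(k)/k\big)^{2/p}+n^{-2/(2+p)}\Big].$$

*(b) Let $\Phi=F/f^*\in L_2(P)$. Suppose that*
$$\mathcal D\big(\mathcal H/f^*,\ \epsilon\|\Phi\|_{L_2(\nu)},\ L_2(\nu)\big)\le A\epsilon^{-V},\qquad 0<\epsilon<1,$$
*for $\nu=P$ and for all empirical measures $\nu$, where $V>0$. Then, whether or not $f\in\mathcal C$,*
$$\mathbb E\,\eta(\hat f_k)\le c\Big[\big(\kappa(k)/k\big)^{1+2/V}+n^{-\frac{V+2}{2V+2}}\Big].$$
*If also $R<\infty$, then both $\hat g=\hat f_k$ and the MLE $\hat g$ over $\mathcal C_k$ satisfy*
$$\mathbb ED(f\|\hat g)-D(f\|\mathcal C)\le c\Big[k^{-1-2/V}+n^{-\frac12-\frac1{2V+2}}\Big]. \tag{4}$$

**Corollary 2.3.** *Let $\mathcal H$ consist of all Gaussian densities on $\mathbb R$ with variance at least $\sigma_0^2>0$ and arbitrary mean. Suppose that $Pe^{\gamma x^2}<\infty$ for some $\gamma>0$. If $k\ge c\log^4n$, then $\mathbb E\,\eta(\hat f_k)\le c\log^2n/n$. For any fixed $g_0\in\mathcal H$, the estimator in Theorem 2.1(iii) then has expected excess divergence at most $c\log^3n/n$.*

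**Proposition 2.4.** *(a) Let $\mathcal H$ be any class such that $\mathcal D(\mathcal H,\epsilon,d_H)\le A\epsilon^{-V}$ and $\log\mathcal D(\mathcal C,\epsilon,d_H)\ge A^{-1}\epsilon^{-p}$ for small $\epsilon$. Then*
$$\sup_{f\in\mathcal C}\inf_{g\in\mathcal C_k}d_H^2(f,g)\ge c\,(k\log 2k)^{-2/p}.$$

*(b) For all $V,k,n$ there is a class with values in $[1/2,3/2]$ and supremum-norm covering numbers at most $\epsilon^{-V}$, $0<\epsilon\le1$, for which every estimator $\hat g\in\mathcal C_k$ satisfies*
$$\sup_{f\in\mathcal C}\mathbb ED(f\|\hat g)\ge c\Big[k^{-1-2/V}+n^{-\frac12-\frac1{2V+2}}\Big].$$

**Remark 2.5.** The proof also gives a tail bound. With probability at least $1-\sum_{i\le J}e^{-N_i\delta_i^2}$, the conclusions of Theorem 2.1 hold without expectations, for all $j$ and all $k\ge C\sum_{i\le j}\kappa(N_i)N_i\delta_i^2$.

## 3. Discussion of the results

Theorem 2.1 has no separate approximation hypothesis. The quantity that bounds the estimation error also bounds the number of components needed.

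In the setting of Theorem 1.1 we have $R\le b/a$. For polynomial covering numbers, (4) improves both exponents, and by Proposition 2.4(b) neither can be improved again. The assumptions of Li and Barron on a $d$-dimensional parameter give (4) with $V=d$. The covering condition also holds for every VC-subgraph class [25, Sect. 2.6].

Corollary 2.2(a) covers classes outside these settings. For the uniform densities on $[0,\theta]$, $0<\theta_0\le\theta\le1$, we have $R=\infty$ and $p=1$ [25, Th. 2.7.5]. The resulting bound is of order $(\log k/k)^2+n^{-2/3}$.

The rates in $n$ are classical for the MLE over all of $\mathcal C$. See van de Geer [24], Wong and Shen [26], and, under misspecification, Patilea [20]. What is new is the control of $k$.

Among later extensions of [22], Chiu Chong, Nguyen and Nguyen [5] drop the lower bound on the densities by changing the divergence, and keep the order $1/k+1/\sqrt n$. Dalalyan and Sebbar [7] and Compton et al. [6] treat finite dictionaries, the latter without boundedness. Much sharper information on the support of the MLE is available for Gaussian location mixtures [10, 21]. Corollary 2.3 is not meant to compete with it in that model.

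In Hilbert space, Makovoz [18] used covering numbers to improve $k$-term approximation. Siegel and Xu [23] and Li and Siegel [16] showed that the orthogonal greedy algorithm attains entropy rates. Their use of volume inspired the present argument, but their approximants have signed coefficients and need not be densities. The log-likelihood presents a further difficulty, since its curvature is unbounded. The Frank–Wolfe analysis of Zhao and Freund [27] allows for this, but gives only order $n/k$ for the average log-likelihood.

Several ingredients are borrowed:

- The search for a component and the dual polytope come from the geometry described by Lindsay [17].
- Cutting through the center of gravity is the method of Levin and Newman [13, 19].
- Doubling the sample is a standard warm start [8].
- Bounded substitutes for log-likelihood ratios underlie the work of Baraud and Birgé [1].
- Lemma 4.2 is in the spirit of the relation between entropy and small balls found by Kuelbs and Li [11].
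- Proposition 2.4(a) uses the counting argument behind Carl's inequality [4].

The main new step is Lemma 4.3. It compares the volume of the dual polytope with the maximum likelihood, with absolute constants.

The results have some limitations. We count components, not arithmetic operations. Centers of gravity can be approximated by random walks [2], but we analyze exact ones, and our absolute constants are very large. We do not know whether the factor $\kappa$ in (3) is necessary. Finally, for small $k$ the estimator $\hat f_k$ uses a subsample, so our bound need not be smaller than that of Theorem 1.1 in every regime. The MLE over $\mathcal C_k$ satisfies both bounds whenever Theorem 1.1 applies.

## 4. Proofs

Fix a stage of size $N$, and identify a density $g$ with the vector $(g(x_i)/f^*(x_i))_{i\le N}$. This rescaling changes neither likelihood differences nor the decisions of the procedure, because centers of gravity commute with invertible linear maps. We use the standard inner product on $\mathbb R^N$ and apply $\ell$ coordinatewise.

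Let $K$ be the closure of the set of vectors arising from $\mathcal C$. Almost surely it is compact and convex, and by Lemma A.1 it contains $(1,\dots,1)$. Let $\hat v$ maximize $L(v)=\sum_i\log v_i$ on $K$. Put $L^*=L(\hat v)$ and $\Delta(v)=L^*-L(v)$. First-order optimality gives
$$\sum_iv_i/\hat v_i\le N\qquad(v\in K). \tag{5}$$
Consequently, for positive $v\in K$ and $b_i=\log(v_i/\hat v_i)$,
$$\sum_i(e^{b_i}-1-b_i)\le\Delta(v). \tag{6}$$

We begin with a deterministic statement.

**Theorem 4.1.** *Let $\mu\ge\log2N$. Suppose that*
$$|\ell(\hat v)|^2\le\mu,\quad\text{and }\ell(K)\text{ is covered by at most }e^\mu\text{ balls of radius }\sqrt\mu. \tag{7}$$
*If the rounds of a stage start from a positive $g\in K$, they append at most $4\Delta(g)+C\mu$ components in total. Their final output $g'$ satisfies $\Delta(g')\le C\mu$.*

The proof uses two lemmas.

**Lemma 4.2.** *Let $\Pi$ be an $N\times k$ matrix such that $\Pi[-\frac12,\frac12]^k$ is covered by $M$ balls of radius $\rho$. Let $E_1,\dots,E_N$ be independent standard exponential variables, and let $Y=\Pi^{\mathsf T}(E-\mathbf 1)$. For $0<\epsilon<1$,*
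$$-\log\mathbb P(\|Y\|_\infty\le\epsilon)\le2\epsilon k+\log M+C\epsilon^{-6}\rho^2 .$$

*Proof.* Write $H$ for Shannon or differential entropy, as appropriate. Let $U$ be uniform on $[-\epsilon,\epsilon]^k$ and independent of $Y$. The law of $Y$ is log-concave, being an affine image of a log-concave law. Hence the density
$$y\mapsto(2\epsilon)^{-k}\,\mathbb P(\|Y-y\|_\infty\le\epsilon)$$
of $Y+U$ is log-concave. Since $Y+U$ is centered, Jensen's inequality gives
$$-\log\mathbb P(\|Y\|_\infty\le\epsilon)\le H(Y+U)-k\log2\epsilon. \tag{8}$$

Put $\tau=\epsilon^3$, and let $s_1,\dots,s_r$ be the singular values of $\Pi$ exceeding $\tau$. Expand $Y$ in an orthonormal eigenbasis of its covariance $\Pi^{\mathsf T}\Pi$. Round the $r$ corresponding coordinates to the nearest multiple of $\tau$, and set the others to zero. This produces a discrete vector $Y'$, and $Y''=Y-Y'$ satisfies $\mathbb E|Y''|^2\le k\tau^2$. By conditioning on $Y'$ and subadditivity,
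$$H(Y+U)\le H(Y')+\sum_{j\le k}H(Y''_j+U_j). \tag{9}$$

Entropy is at most cross-entropy with any density. Use the density proportional to $\exp(-\operatorname{dist}(t,[-\epsilon,\epsilon])/\epsilon^2)$, whose normalizing constant is $2\epsilon(1+\epsilon)$. This gives
$$\sum_jH(Y_j''+U_j)\le k\log2\epsilon+k\epsilon+\epsilon^{-2}\sum_j\mathbb E|Y_j''|\le k\log2\epsilon+2k\epsilon. \tag{10}$$

It remains to bound $H(Y')$, which is zero if $r=0$. An integer variable with mean absolute value at most $3a/2$, where $a\ge1$, has entropy at most $\log a+3$. This follows by comparison with the weights $e^{-|t|/a}$, whose sum over $t\in\mathbb Z$ is at most $3a$. Therefore
$$H(Y')\le\sum_{i\le r}\log(s_i/\beta),\qquad \beta=e^{-3}\tau .$$

Every $r$-dimensional orthogonal projection of a unit cube has volume at least one. Indeed, its volume is the sum of the absolute $r\times r$ minors of a matrix with orthonormal rows, and their squares sum to one by the Cauchy–Binet formula. So the projection of $\Pi[-\frac12,\frac12]^k$ on the first $r$ left singular vectors has volume at least $\prod_is_i$.

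A ball of radius $\rho$ in $\mathbb R^r$ has volume at most
$$e^{\pi\rho^2/\beta^2}\int e^{-\pi|x|^2/\beta^2}dx=\beta^re^{\pi\rho^2/\beta^2}.$$
Comparing volumes gives $H(Y')\le\log M+\pi\rho^2/\beta^2$. Combine this with (8)–(10). □

For $v_1,\dots,v_k\in K$ whose sum is positive, define $h(y)=\max_j\langle y,v_j\rangle$, $Q=\{y\ge0:h(y)\le1\}$, and
$$\Lambda=-\log\big(N!\operatorname{vol}Q\big)=-\log\int_{y\ge0}e^{-h(y)}dy .$$
For a single vector $v$ we have $\Lambda=L(v)$.

**Lemma 4.3.** *Assume (7), and let $\Delta'$ be the minimum of $\Delta$ over the convex hull of $v_1,\dots,v_k$. Then*
$$\Lambda\le L^*-\tfrac12\Delta'+\tfrac1{20}k+C\mu .$$

*Proof.* Set $\epsilon=1/80$. Let $w$ maximize
$$L\Big(\sum_jw_jv_j\Big)+\epsilon\sum_j\log w_j$$
over the probability simplex, and put $g=\sum_jw_jv_j$. The maximizer is interior. The Lagrange equations are
$$\sum_i\frac{v_{ji}}{g_i}+\frac{\epsilon}{w_j}=N+\epsilon k,\qquad j\le k, \tag{11}$$
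where the multiplier is identified by multiplying by $w_j$ and summing.

Let $\Pi_{ij}=w_jv_{ji}/g_i$. This matrix is nonnegative and its rows sum to one, whatever the density ratios are. Take $E$ and $Y$ as in Lemma 4.2. On the event $\|Y\|_\infty\le\epsilon$, equation (11) yields
$$\langle E/g,v_j\rangle=\sum_i\frac{v_{ji}}{g_i}+\frac{Y_j}{w_j}\le N+\epsilon k,\qquad \sum_iE_i=N+\sum_jY_j\ge N-\epsilon k .$$
A change of variables gives $e^{-\Lambda}=e^{-L(g)}\,\mathbb E\exp\big(\sum_iE_i-h(E/g)\big)$. Hence
$$\Lambda\le L(g)+2\epsilon k-\log\mathbb P(\|Y\|_\infty\le\epsilon). \tag{12}$$

We next cover $\Pi[-\frac12,\frac12]^k$. Fix $T\ge2$. Call an index $i$ exceptional if $|\log\hat v_i|>1$ or $|\log(g_i/\hat v_i)|>T$. We have $\ell(e^t)=-\tanh(t/2)$, and $e^b-1-b\ge|b|/2$ for $|b|\ge2$. By (6) and (7), at most $5\mu+2\Delta(g)/T$ indices are exceptional.

For $z\in[-\frac12,\frac12]^k$, put
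$$a_z=1+\sum_jw_jz_j,\qquad g^z=a_z^{-1}\sum_jw_j(1+z_j)v_j\in K .$$
Then
$$a_z\in[\tfrac12,\tfrac32],\qquad g_i^z/g_i\in[\tfrac13,3],\qquad 1+(\Pi z)_i=a_zg_i^z/g_i .$$
Classify $z$ by a ball from (7) containing $\ell(g^z)$, and by an interval of length $N^{-1/2}$ containing $a_z$. At most $2Ne^\mu\le e^{2\mu}$ classes are needed.

Let $z,z'$ lie in one class. At a nonexceptional index, $|\log g_i|\le T+1$. The inverse of $\ell$ is Lipschitz on the relevant range, so
$$|(\Pi z-\Pi z')_i|\le C_T\,|\ell(g_i^z)-\ell(g_i^{z'})|+3N^{-1/2},$$
where $C_T$ depends only on $T$. At an exceptional index the left side is at most one, because the rows of $\Pi$ sum to one. The image of each class thus has squared diameter at most
$$\rho^2=C_T'\mu+2\Delta(g)/T .$$

Lemma 4.2 and (12) now give
$$\Lambda\le L^*-\Delta(g)+4\epsilon k+2\mu+C\epsilon^{-6}\big(C_T'\mu+2\Delta(g)/T\big).$$
Choose the absolute constant $T$ so that $2C\epsilon^{-6}/T\le\frac12$, and use $\Delta(g)\ge\Delta'$. □

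*Proof of Theorem 4.1.* Each appended component cuts off the center of gravity of $Q$. By Lemma A.2, it increases $\Lambda$ by at least $-\log(1-1/e)>0.45$. Since $K$ is bounded, $Q$ always contains a fixed simplex, so every round ends.

Consider a round that appends $q$ components and changes the likelihood gap from $\Delta_0$ to $\Delta_1$. At its end,
$$\Lambda\ge L^*-\Delta_0+0.45\,q. \tag{13}$$

The final center of gravity $u$ satisfies $\langle u,\hat v\rangle\le1$. Consider the probability density $e^{\Lambda-h}$ on $[0,\infty)^N$. Integrating over the sets $tQ$ shows that its mean is $(N+1)u$ and that $h$ has mean $N$. Its entropy is therefore $N-\Lambda$.

Independent exponential variables maximize entropy on the orthant for given means. Thus $N-\Lambda\le N+\sum_i\log((N+1)u_i)$. By concavity of the logarithm,
$$\Lambda\ge L^*-\sum_i\log\big((N+1)u_i\hat v_i\big)\ge L^*-N\log(1+1/N)\ge L^*-1. \tag{14}$$

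Apply Lemma 4.3 to the final list, which has $q+1$ members. Together with (14) it gives
$$\Delta_1\le q/10+C\mu .$$
Together with (13), it then gives
$$0.45\,q\le(\Delta_0-\Delta_1)+\tfrac12\Delta_1+\tfrac1{20}q+C\mu\le(\Delta_0-\Delta_1)+\tfrac1{10}q+C\mu .$$

Every round that is followed by another has $1\le q<4(\Delta_0-\Delta_1)$. These rounds append at most $4\Delta(g)$ components altogether, so there is a last round. In that round $\Delta_0-\Delta_1\le q/4$. The last two displays give $q\le C\mu$ and $\Delta_1\le C\mu$. □

The next lemma connects the likelihood gap with the loss $\eta$. We first record three scalar inequalities. For $v\ge0$, $v'>0$ and $A\ge1$,
$$\ell(v)^2\le2\ell(v)+v-1, \tag{15}$$
$$\min\{\log(v'/v),A\}\le2\big(\ell(v)-\ell(v')\big)+CA\big(\ell(v)^2+\ell(v')^2\big). \tag{16}$$
If also $v>0$ and $b=\log(v/v')$, then
$$\ell(v)-\ell(v')\le-b/2+C\big(\ell(v')^2+e^b-1-b\big). \tag{17}$$

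The right side of (15) equals $(v-1)^2/(v+1)$, which proves it.

For (16), suppose first that $|\ell(v)|,|\ell(v')|\le\frac12$. Then use $-\log v=2\operatorname{artanh}\ell(v)=2\ell(v)+O(\ell(v)^2)$, and the same for $v'$. Otherwise the right side is at least $CA/4-4\ge A$.

For (17), the case $|b|\ge1$ follows from $2+|b|/2\le C(e^b-1-b)$. If $|b|\le1$, then
$$\ell(v)-\ell(v')+\frac b2=\frac12\int_0^b\tanh^2\frac{t+\log v'}2\,dt\le\ell(v')^2+\frac{b^2}4,$$
and $b^2\le C(e^b-1-b)$.

By (15) and Lemma A.1, every $g\in\mathcal C$ satisfies
$$P\ell_g^2\le2\eta(g),\qquad 0\le\eta(g)\le1. \tag{18}$$

**Lemma 4.4.** *Let $\delta$ be admissible for $N\ge2$, and put $m=N\delta^2$. With probability at least $1-e^{-m}$, condition (7) holds with $\mu=Cm$, and for all $g\in\mathcal C$ and $A\ge1$,*
$$|\ell(g)|^2\le C\big(N\eta(g)+m\big), \tag{19}$$
$$\sum_i\min\{\log(\hat v_i/g_i),A\}\le CA\big(N\eta(g)+m\big), \tag{20}$$
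$$N\eta(g)\le C\big(\Delta(g)+m\big). \tag{21}$$

*Proof.* For $l\ge0$, let $\mathcal Y_l=\{y\in\mathcal T-\mathcal T:Py^2\le4^l\delta^2\}$. These functions are bounded by 2. Consider the suprema over $\mathcal Y_l$ of
$$\Big|\sum_iy(x_i)-NPy\Big|\qquad\text{and}\qquad\Big|\sum_iy(x_i)^2-NPy^2\Big|. \tag{22}$$
By (2) and Lemma A.3(a), both have expectation at most $C2^lm$.

Apply Lemma A.3(b) with $t=m+l+2$. Outside an event of probability $2\sum_le^{-m-l-2}\le e^{-m}$, both suprema are at most $C2^l(l+1)m$ for every $l$. Now $C2^l(l+1)\le4^{l-2}+C'$. Taking the least $l$ with $y\in\mathcal Y_l$, we find that both quantities in (22) are at most
$$\tfrac14NPy^2+Cm\qquad\text{for all }y\in\mathcal T-\mathcal T. \tag{23}$$

A $\delta$-net of $\mathcal T$ in $L_2(P)$ is therefore a $C\sqrt m$-net on the sample. By (1), and after taking closures, this gives the covering in (7).

Taking $y=\ell_g$ in (23) and using (18), we obtain
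$$\Big|\sum_i\ell(g_i)-N\eta(g)\Big|\le\tfrac12N\eta(g)+Cm,\qquad|\ell(g)|^2\le3N\eta(g)+Cm. \tag{24}$$
This proves (19). It also gives $|\ell(g)|^2\le6\sum_i\ell(g_i)+Cm$, which extends to all of $K$ by continuity.

We have $\ell(v)\le\frac12(1/v-1)$. So (5), applied to $(1,\dots,1)$, shows that $\sum_i\ell(\hat v_i)\le0$. Consequently
$$|\ell(\hat v)|^2\le Cm,\qquad-Cm\le\sum_i\ell(\hat v_i)\le0, \tag{25}$$
which completes (7).

Summing (16) and using (24) and (25) proves (20). Finally, suppose that $\Delta(g)<\infty$. Summing (17) and using (6) and (25) gives $\sum_i\ell(g_i)\le C(\Delta(g)+m)$. Then (24) proves (21). □

We can now prove the main theorem.

*Proof of Theorem 2.1 and Remark 2.5.* Put $m_i=N_i\delta_i^2$ and $m_0=1$. Work on the event that Lemma 4.4 holds at every stage. Its probability is at least $1-\sum_{i=1}^Je^{-m_i}$.

The repair step makes the current vector positive. By Theorem 4.1 and (21), the output $g^{(i)}$ of stage $i$ therefore satisfies
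$$\Delta(g^{(i)})\le Cm_i,\qquad\eta(g^{(i)})\le C\delta_i^2. \tag{26}$$
These bounds do not depend on the starting point of the stage, so the constants do not accumulate.

We count the components selected in stage $i$. Write $N=N_i$ and $\bar m=m_i+m_{i-1}$, and let $g^\circ$ be the input. Then $N\eta(g^\circ)\le C\bar m$. For $i>1$ this follows from (26) and $N_i\le2N_{i-1}$, and for $i=1$ from $\eta\le1$.

By (5), the rescaled envelope satisfies $F_t\le N\hat v_t$ for all $t\le N$. For $t\in B$ we thus have $\hat v_t>2g^\circ_t$. At least one of $|\ell(\hat v_t)|$ and $|\ell(g_t^\circ)|$ then exceeds a positive absolute constant. By (19) and (7), $|B|\le C\bar m$.

The repaired vector $g$ satisfies
$$g\ge(1-1/N)g^\circ,\qquad g\ge F/\min(R,2N^2).$$
Since $\hat v\le F$, it follows that
$$\log(\hat v_t/g_t)\le\min\{\log(\hat v_t/g_t^\circ),\,2\kappa(N)\}+2/N .$$
By (20), $\Delta(g)\le C\kappa(N)\bar m$. By Theorem 4.1, the whole stage selects at most $C\kappa(N)\bar m$ components.

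Since $\kappa(N_i)\le2\kappa(N_{i-1})$, the first $j$ stages select at most $C\sum_{i\le j}\kappa(N_i)m_i$ components. If $k$ is at least this number, then $\hat f_k=g^{(j')}$ for some $j'\ge j$. Hence $\eta(\hat f_k)\le C\delta_j^2$ by (26).

For part (iv), evaluate $\Delta$ on the whole sample. If $j=J$, then $\Delta(\hat f_k)\le Cm_J$. If $R<\infty$, then (20) with $A=1+\log R$ gives $\Delta(\hat f_k)\le C(1+\log R)n\delta_j^2$. An estimator with larger likelihood has a smaller gap, so (21) bounds its loss $\eta$ as claimed.

To pass to the divergence, integrate (16) with $v'=1$ and use (18). For $g\in\mathcal C$ and $A\ge1$,
$$D(f\|g)-D(f\|\mathcal C)=P\log\frac{f^*}g\le CA\,\eta(g)+P\Big(\log\frac{f^*}g-A\Big)_+ . \tag{27}$$
For (ii), take $A=1+\log R$, so that the last term vanishes.

For (iii), apply (27) to $\tilde g=(1-1/n)g+g_0/n$, with $A=1+\log n+s^{-1}\log(Mn)$. Convexity of $\ell$ gives $\eta(\tilde g)\le\eta(g)+1/n$. The inequality $(\log t)_+\le t^s/s$ bounds the last term of (27) by $1/(sn)$. Since $1/n\le\delta_j^2$, Remark 2.5 follows.

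For the expectations, fix $j$ and replace $\delta_i^2$ by
$$\delta_i^2+\frac{2\log\big(2\max(N_i,N_j)\big)}{N_i}.$$
The new sequence is admissible and nonincreasing, and its $j$th term is at most $3\delta_j^2$. Condition (3) supplies the required number of components. The exceptional event has probability at most
$$\sum_i\big(2\max(N_i,N_j)\big)^{-2}\le1/N_j\le\delta_j^2,$$
and $\eta\le1$ on it. This proves the bounds on $\mathbb E\eta$. Inequality (27) holds for every sample, so the other bounds follow. □

*Proof of Corollary 2.2.* Suppose first that $K_0N^{-1/(2+p)}$ is admissible for every $N\ge2$, for some constant $K_0$. Put $\alpha=p/(2+p)$. The right side of (3) is then at most $c\,\kappa(N_j)N_j^\alpha$.

Take the largest $j$ with $N_j^\alpha\le k/(c'\kappa(k))$, where $c'$ is large. Then $\kappa(N_j)\le\kappa(k)/\alpha$, so (3) holds. Either $N_j=n$, or $N_j^\alpha\ge k/(2c'\kappa(k))$. In both cases
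$$\delta_j^2\le c\big[(\kappa(k)/k)^{2/p}+n^{-2/(2+p)}\big].$$
If no such $j$ exists, then $k/\kappa(k)$ is bounded. The claims are then trivial, since $\eta\le1$ and the excess divergence is at most $\log R$. It remains to check admissibility.

(a) Put $I(r)=\int_0^r(1+\log\mathcal D_{[\,]}(\mathcal T,\epsilon,L_2(P)))^{1/2}d\epsilon$. We claim that
$$I(\delta)\le\sqrt N\delta^2\ \text{ and }\ N\delta^2\ge\log2N\quad\Longrightarrow\quad C\delta\text{ is admissible for }N. \tag{28}$$
The integrand is nonincreasing. This gives (1), and also $I(r)\le\sqrt N\delta r$ for $r\ge\delta$. Pairs of brackets for $\mathcal T$ give brackets for the functions $(\xi,x)\mapsto\xi y(x)$, $y\in\mathcal T-\mathcal T$. Lemma A.4(b) then gives (2).

The map $z\mapsto\ell(z^2)$ is monotone and 2-Lipschitz on $[0,\infty)$. When $f^*=f$, a Hellinger bracket of size $\epsilon$ for $\mathcal C$ thus yields an $L_2(P)$ bracket of size $2\epsilon$ for $\mathcal T$. Hence $I(\delta)\le c(\delta+\delta^{1-p/2})$, and (28) applies.

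(b) Put $p=2V/(V+2)$ and $\delta=K_0N^{-1/(2+p)}$. Since $\ell$ is 2-Lipschitz, Lemma A.4(c) gives
$$\log\mathcal D(\mathcal T,\epsilon,L_2(\nu))\le c\big(\|\Phi\|_{L_2(\nu)}/\epsilon\big)^p.$$
This implies (1) for large $K_0$.

Let $Nz$ be the left side of (2), and let $\hat\sigma$ be the largest empirical $L_2$ norm of the functions appearing there. Lemma A.3(a) gives $\mathbb E\hat\sigma^2\le r^2+16z$. By Lemma A.4(a), Hölder's inequality and $r\ge\delta$,
$$z\le cN^{-1/2}(r^2+16z)^{1/2-p/4}\le(c/K_0)\,\delta\,(r^2+16z)^{1/2}.$$
If $z>\delta r$, the right side is at most $\sqrt{17}\,cz/K_0$, which is impossible for large $K_0$. So (2) holds. Finally, $2/p=1+2/V$ and $2/(2+p)=(V+2)/(2V+2)$. □

*Proof of Corollary 2.3.* Fix $g_0\in\mathcal H$ and $0<\epsilon<\frac12$. By the tail assumption and $P(g_0/f^*)\le1$, the set
$$\big\{x:\ |x|\le c\sqrt{\log(1/\epsilon)},\ \ f^*(x)\ge\epsilon^2g_0(x)\big\}$$
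has probability at least $1-2\epsilon^2$. On this set $f^*\ge\epsilon^{c_1}$ for some constant $c_1$.

Fourier inversion gives $\|g^{(q)}\|_\infty\le(cq)^{q/2}$ for all $g\in\mathcal C$ and $q\ge1$. On the interval above, Taylor polynomials of degree $O(\log(1/\epsilon))$ therefore approximate every $g\in\mathcal C$ within $\epsilon^{c_1+1}$. These polynomials are uniformly bounded there. A volume bound gives a supremum-norm net of this accuracy with log-cardinality $O(\log^2(1/\epsilon))$.

Use this net on the displayed set, and the bracket $[-1,1]$ off it. We obtain
$$\log\mathcal D_{[\,]}(\mathcal T,C\epsilon,L_2(P))\le c\log^2(1/\epsilon).$$
By (28), we may take $\delta_i^2=c\log^2(8N_i)/N_i$. Apply Theorem 2.1 with $j=J$. The condition in part (iii) holds for small $s$, because $f^*$ is bounded and $Pe^{\gamma x^2}<\infty$. □

*Proof of Proposition 2.4.* (a) Discretize the components at Hellinger accuracy $\epsilon$ and the weights at $\ell_1$ accuracy $\epsilon^2$. Since $d_H^2$ is jointly convex and is at most the $L_1$ distance, this gives a $2\epsilon$-net of $\mathcal C_k$ with log-cardinality at most $ck\log(1/\epsilon)$.

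If all of $\mathcal C$ lies within $\epsilon$ of $\mathcal C_k$, then $\mathcal C$ has a $6\epsilon$-net of the same size. This forces $\epsilon^{-p}\le ck\log(1/\epsilon)$, which fails when $\epsilon$ is a small multiple of $(k\log2k)^{-1/p}$.

(b) Let $r_1,\dots,r_m$ be Rademacher functions on $[0,1]$. Put $\gamma=m^{-1/V}/2$ and $\mathcal H=\{1+\gamma r_j:j\le m\}$. This class has $m$ members and diameter at most $m^{-1/V}$, which gives the covering bound. For $f,g\in\mathcal C$,
$$\tfrac16\|f-g\|_2^2\le D(f\|g)\le2\|f-g\|_2^2 .$$

First take $m=2k$. The uniform mixture is at squared $L_2$ distance at least $k\gamma^2/m^2=ck^{-1-2/V}$ from $\mathcal C_k$.

Next take the least even $m$ with $m^{2+2/V}\ge8n$. For $\omega\in\{-1,1\}^{m/2}$, give the $l$th pair of components the weights $(1\pm\omega_l)/m$. Squared $L_2$ distances between these mixtures equal $8\gamma^2/m^2$ times the Hamming distance. The $n$-fold products of neighbors have divergence at most $16n\gamma^2/m^2\le\frac12$. Assouad's lemma gives a risk of at least $c\gamma^2/m\ge cn^{-(V+2)/(2V+2)}$.

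Choose whichever of the two classes gives the larger bound. □

## 5. Appendix A

**Lemma A.1** (Li [14], reverse information projection). *If $\mathcal C$ is convex and $D(f\|\mathcal C)<\infty$, there is a function $f^*$, positive and finite $P$-a.s., that is a $P$-a.s. limit of members of $\mathcal C$ and satisfies*
$$P\log(f/f^*)=D(f\|\mathcal C),\qquad P(g/f^*)\le1\quad(g\in\mathcal C).$$

**Lemma A.2** (Grünbaum [9]). *A closed half-space containing the center of gravity of a convex body contains at least a fraction $1/e$ of its volume.*

In the remaining lemmas, $\mathcal Y$ is a class of functions with $|y|\le b$ and $Py^2\le r^2$, and
$$Z=\sup_{\mathcal Y}\Big|\sum_{i\le N}(y(x_i)-Py)\Big|,\qquad W=\sup_{\mathcal Y}\Big|\sum_{i\le N}\xi_iy(x_i)\Big|.$$

**Lemma A.3.** *(a) (Symmetrization and contraction [12].) We have $\mathbb EZ\le2\mathbb EW$ and*
$$\mathbb E\sup_{\mathcal Y}\Big|\sum_{i\le N}(y(x_i)^2-Py^2)\Big|\le8b\,\mathbb EW .$$

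*(b) (Talagrand's inequality, see [3].) With probability at least $1-e^{-t}$, we have $Z\le C(\mathbb EZ+r\sqrt{Nt}+bt)$.*

**Lemma A.4** ([25], Cor. 2.2.8, Lem. 3.4.2 and Th. 2.6.9).

*(a) If $0\in\mathcal Y$ and $\hat\sigma=\sup_{\mathcal Y}d_N(y,0)$, then*
$$\mathbb E_\xi W\le C\sqrt N\int_0^{\hat\sigma}\log^{1/2}\mathcal D(\mathcal Y,\epsilon,d_N)\,d\epsilon .$$

*(b) With $I=\int_0^r(1+\log\mathcal D_{[\,]}(\mathcal Y,\epsilon,L_2(P)))^{1/2}d\epsilon$, we have $\mathbb EZ\le C(\sqrt N\,I+bI^2/r^2)$.*

*(c) Let $\mathcal G$ have envelope $\Phi\in L_2(\nu)$. Suppose that its $L_2(\nu)$ covering numbers at radius $\epsilon\|\Phi\|_{L_2(\nu)}$ are at most $A\epsilon^{-V}$ for $0<\epsilon<1$. Then those of its closed convex hull are at most $\exp(c\,\epsilon^{-2V/(V+2)})$, where $c$ depends only on $A$ and $V$.*
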